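# Beyond the Chromatic Number: Sharp Generalization Bounds for Dependent Nodes and Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training examples in node and link prediction are dependent. Vasileiou, Stoll, and Morris account for this by dividing the sample size by the chromatic number of a dependency graph, and the best general bounds use its fractional version. We show that the right factor is the Lovász number of the complement graph, which is never larger and can be polynomially smaller. The replacement costs an additive correction that does not depend on the covering number and, for bounded degree, vanishes as the sample grows. We prove that the leading term is optimal, including its constant at high confidence, and that the correction is necessary up to logarithms. Our main tool is a Bernstein inequality for graph-dependent sums that has the true variance as its variance term. For message-passing networks on graphs of large girth, the dependence factor drops to roughly the square root of what coloring can guarantee.

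## 1 Introduction

Message-passing graph neural networks (MPNNs) predict the label of a node or link from its neighborhood. Since neighborhoods overlap, the training examples are dependent, and a generalization analysis must determine how many independent examples they are worth.

Vasileiou, Stoll, and Morris (2025), henceforth VSM, answer this question by graph coloring. Their main inductive result (VSM, Theorem 6) concerns a $(K,\varepsilon)$-uniformly robust algorithm, a loss bounded by $M$, and $N$ examples with dependency graph $G$. It states that, with probability at least $1-\delta$,

$$
|\ell_{\rm exp}-\ell_{\rm emp}|\le \varepsilon+M\sqrt{\frac{\chi(G)\bigl(2(K+1)\log 2+2\log(1/\delta)\bigr)}{N}}. \tag{1}
$$

Their inductive bound for MPNNs (VSM, Theorem 9) is a special case. By Janson (2004), the chromatic number $\chi$ can be lowered to the fractional chromatic number $\chi_f$. To our knowledge, no smaller factor was known for general dependency graphs; see Appendix A for related work.

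**Present work** We replace $\chi$ and $\chi_f$ by $\bar\vartheta$, the Lovász number of the complement of $G$. Specifically,

1. we prove a Bernstein inequality for graph-dependent sums with the true variance and a scale that exceeds the maximum degree only by a logarithmic factor (Theorem 3).
2. We derive a bound that is always smaller than (1) and whose leading term is $M\sqrt{\bar\vartheta\,(K+\log(1/\delta))/(2N)}$ (Theorem 5).
3. We show that this term is optimal (Theorem 7) and that the accompanying correction cannot be dropped (Theorem 8).
4. We apply the bound to MPNNs (Theorem 9). On graphs of large girth and degree $q$, with dependence range $2\rho$, it gives a factor $O(\rho Q)$ for $Q=(q-1)^\rho$, whereas $\chi_f$ can be as large as $Q^2/(12\log Q)$ (Proposition 10).

*In short, a large graph-dependent sample of bounded degree is worth $N/\bar\vartheta$ independent examples, and in the worst case no more.*

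## 2 Background

Throughout, logarithms are natural, $\delta\in(0,1)$, and $t:=\log(1/\delta)$.

### 2.1 Message-passing neural networks

An $L$-layer generalized MPNN, in the sense of VSM, represents a node or link through a forest of depth-$L$ unrolling trees. We therefore identify an example with the pair consisting of this forest and a label in $\{0,1\}$. The *unrolling distance* pads two forests to a common shape and minimizes, over all isomorphisms, the summed distance between matched node features. We only use that it is a pseudo-metric. We write $K_\varepsilon$ for the covering number of the input space at radius $\varepsilon$.

### 2.2 Inductive learning with dependent samples

Let $\mathcal S=(z_1,\dots,z_N)$ be random elements of a space $\mathcal Z$, and let $\mu$ be the average of their laws. VSM assume that these laws coincide, which we do not need. For a loss $\ell$ with values in $[0,M]$ and an algorithm with output $\mathcal A_{\mathcal S}$, set

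$$
\ell_{\rm exp}=\mathbb E_{z\sim\mu}\,\ell(\mathcal A_{\mathcal S},z),\qquad \ell_{\rm emp}=\frac1N\sum_{i=1}^N\ell(\mathcal A_{\mathcal S},z_i).
$$

The algorithm is *$(K,\varepsilon)$-uniformly robust* if there is a fixed measurable partition $C_1,\dots,C_K$ of $\mathcal Z$ such that, for every sample, $\ell(\mathcal A_{\mathcal S},\cdot)$ varies by at most $\varepsilon$ on each cell.

A graph $G$ on $[N]$ is a *dependency graph* for $\mathcal S$, and $\mathcal S$ is *$G$-dependent*, if the random vectors $(z_i)_{i\in I}$ and $(z_j)_{j\in J}$ are independent whenever $I$ and $J$ are disjoint and no edge joins them. We let $D$ denote any integer larger than the maximum degree of $G$.

### 2.3 The Lovász number

Let $\bar\vartheta(G)$ be the least $\theta$ for which a Euclidean space contains a unit vector $c$ and vectors $w_1,\dots,w_N$ with

$$
\langle w_i,c\rangle=1,\qquad \|w_i\|^2\le\theta,\qquad \langle w_i,w_j\rangle=0\ \text{ for all } ij\in E(G). \tag{2}
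$$

This is the Lovász number of the complement of $G$, and it can be computed by semidefinite programming. We use two characterizations (Lovász, 1979, Theorems 3 and 4).

- **(L1)** $\bar\vartheta(G)$ is the minimum of $\lambda_{\max}(B)$ over symmetric matrices $B$ that equal $1$ on the diagonal and on the edges of $G$.
- **(L2)** $\bar\vartheta(G)$ is the maximum of $\sum_{i,j}P_{ij}$ over positive semidefinite matrices $P$ of trace $1$ that vanish on distinct non-adjacent pairs.

The *fractional chromatic number* $\chi_f(G)$ is the least $a$ for which some random independent set $I$ contains each vertex with probability $1/a$. Taking $c=1$ and $w_i=\chi_f\mathbf 1_{\{i\in I\}}$ in $L^2$ gives the second inequality in

$$
1\le\bar\vartheta(G)\le\chi_f(G)\le\chi(G)\le D .
$$

## 3 Concentration under graph dependency

The Lovász number enters through the variance. The following lemma is Lovász's argument in probabilistic language.

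**Lemma 1.** If $X_1,\dots,X_N$ are square-integrable and distinct non-adjacent variables are uncorrelated, then $\operatorname{Var}(\sum_iX_i)\le\bar\vartheta(G)\sum_i\operatorname{Var}(X_i)$.

The difficulty is to pass from the variance to exponential tails. Splitting the sum into color classes loses exactly the cancellation that Lemma 1 captures. We instead use the inequality $|\mathbb Ee^{(x+iy)S}|\le\mathbb Ee^{xS}$, which forces the variance of a sum $S$ to control its higher cumulants.

**Lemma 2.** Let $\psi$ be holomorphic on the disc $|z|<R$ and real on the real axis, with $\psi(0)=\psi'(0)=0$. Suppose that $|\psi''|\le V$ and $\operatorname{Re}\psi(x+iy)\le\psi(x)$ on the disc. Let $0<v\le V$ satisfy $\psi''(0)\le v$, and put $b=\frac{8}{3R}\log(24V/v)$. Then

$$
\psi(\lambda)\le\frac{v\lambda^2}{2(1-b\lambda)}\qquad\text{for }0\le\lambda<1/b .
$$

Together with a known cumulant estimate, this yields our concentration inequality.

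**Theorem 3 (Bernstein inequality for dependency graphs).** Let $X_1,\dots,X_N$ be $G$-dependent with values in $[-1,1]$, and let $S=\sum_i(X_i-\mathbb EX_i)$. Let $0<v\le ND$ satisfy $\operatorname{Var}(S)\le v$, and put $b=32D\log(700ND/v)$. Then

$$
\log\mathbb Ee^{\lambda S}\le\frac{v\lambda^2}{2(1-b\lambda)}\quad\text{for }0\le\lambda<1/b,
\qquad\text{and}\qquad
\mathbb P\bigl(S\ge\sqrt{2vt}+bt\bigr)\le e^{-t}.
$$

The cumulant estimate alone gives such an inequality with $b$ of order $D\cdot(ND/v)$. Theorem 3 replaces the ratio $ND/v$ by its logarithm.

## 4 Robustness generalization beyond the chromatic number

**Upper bounds** To prove a robustness bound, we must control the counts of all $K$ cells at once. A union bound over sets of cells would produce a second-order term $b(K+t)$, which is costly because covering numbers are large. Averaging over signs reduces it to $2b\sqrt{t(K+t)}$.

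**Lemma 4.** Let $Y$ be a random vector in $\mathbb R^K$, and let $v>0$ and $b\ge0$. Suppose that $\log\mathbb Ee^{\lambda\langle\sigma,Y\rangle}\le v\lambda^2/(2(1-b\lambda))$ for all $\sigma\in\{-1,1\}^K$ and all $\lambda>0$ with $b\lambda<1$. Then, with probability at least $1-\delta$,

$$
\|Y\|_1\le\sqrt{2(K+t)}\,\bigl(\sqrt v+b\sqrt{2t}\bigr).
$$

We can now state the main result.

**Theorem 5 (Robustness generalization).** Let the algorithm be $(K,\varepsilon)$-uniformly robust, and let $\mathcal S$ be $G$-dependent. Put $\tau=\bar\vartheta(G)$, $b=32D\log(700D/\tau)$, and

$$
\Lambda=\min\Bigl\{\chi_f(G),\ \bigl(\sqrt\tau+b\sqrt{2t/N}\bigr)^2\Bigr\}. \tag{3}
$$

Then, with probability at least $1-\delta$,

$$
|\ell_{\rm exp}-\ell_{\rm emp}|\le\varepsilon+M\sqrt{\frac{\Lambda\,(K+\log(1/\delta))}{2N}} .
$$

The same holds for any $\tau\in(0,D]$ such that $\operatorname{Var}(\sum_if(z_i))\le\tau N$ for all measurable $f\colon\mathcal Z\to[-1,1]$.

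The theorem makes no assumption beyond those of (1), and its bound is smaller for all values of the parameters. Moreover, $\Lambda\le4\bar\vartheta(G)$ as soon as

$$
N\ge 2b^2t/\bar\vartheta(G), \tag{4}
$$

however large $K$ is. At constant confidence, neither this condition nor joint independence is needed.

**Proposition 6.** Let the algorithm be $(K,\varepsilon)$-uniformly robust, and suppose only that $z_i$ and $z_j$ are independent for all distinct non-adjacent $i,j$. Then, with probability at least $1-\delta$,

$$
|\ell_{\rm exp}-\ell_{\rm emp}|\le\varepsilon+\frac M2\sqrt{\frac{\bar\vartheta(G)K}{N\delta}} .
$$

**Lower bounds** A *blow-up* of a graph replaces each vertex by a non-empty independent set and each edge by a complete bipartite graph. Taking blow-ups or disjoint copies changes none of $\chi$, $\chi_f$, and $\bar\vartheta$. The next theorem shows that, up to constants, $\bar\vartheta$ is the smallest parameter with this invariance that can appear in the leading term.

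**Theorem 7 (The Lovász number is optimal).** Let $H$ be any graph, $K\ge2$, and $\delta\le1/3$. There is a blow-up $H'$ of $H$ such that the following holds whenever $G$ consists of sufficiently many disjoint copies of $H'$. For some identically distributed $G$-dependent sample and some $(K,0)$-uniformly robust algorithm, with probability greater than $\delta$,

$$
\ell_{\rm exp}-\ell_{\rm emp}>\frac M{11}\sqrt{\frac{\bar\vartheta(G)(K+t)}N}.
$$

For fixed $K$, the constant $1/11$ can be replaced by any number below $1/\sqrt2$ if $\delta$ is small enough.

Here $D$ stays bounded as $N$ grows, so $\Lambda\to\bar\vartheta(G)$. Hence the constant $1/\sqrt2$ in Theorem 5 cannot be lowered either. One might hope to take $\Lambda=O(\bar\vartheta(G))$ for every $N$, but this is false.

**Theorem 8 (The correction is necessary).** For every $D=2^k$ with $k\ge1$ and every positive multiple $N$ of $D$, there is a graph $G$ on $[N]$ with maximum degree below $D$ and $\bar\vartheta(G)\le2D^{3/4}$ that has the following property. For some identically distributed $G$-dependent sample, some $(2,0)$-uniformly robust algorithm, and every $t\ge40k^4$, with probability greater than $e^{-t}$,

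$$
|\ell_{\rm exp}-\ell_{\rm emp}|\ge\frac M2\min\Bigl\{1,\frac{Dt}{80k^4N}\Bigr\}.
$$

For $K=2$ and $t\ge1$, the correction contributes $O(Mbt/N)$ to the bound of Theorem 5. Thus, in this case, both the correction and the threshold (4) are optimal up to powers of $\log D$.

**Transductive setting** Lemma 4 also sharpens the transductive bound of VSM (Theorem 8), by a routine argument. Let a fixed dataset be split uniformly at random into $m$ training and $u$ test examples, with average losses $R_m$ and $R_u$. Every $(K,\varepsilon)$-uniformly robust algorithm satisfies, with probability at least $1-\delta$,

$$
|R_m-R_u|\le\varepsilon+M\bigl(m^{-1/2}+u^{-1/2}\bigr)\sqrt{(K+t)/2}. \tag{5}
$$

This removes their stability assumption and a factor $K$.

## 5 Graph learning and the Lovász number

**Node and link classification** As in VSM, Lipschitz continuity turns a cover of the input space into a robustness partition.

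**Theorem 9 (Binary classification).** Consider a class of generalized MPNNs whose losses take values in $[0,M]$ and, for each label, are $C$-Lipschitz in the unrolling distance. Let the sample be $G$-dependent, and let $\Lambda$ be as in (3). For every learning algorithm and every $\varepsilon>0$ with $K_\varepsilon<\infty$, with probability at least $1-\delta$,

$$
|\ell_{\rm exp}-\ell_{\rm emp}|\le2C\varepsilon+M\sqrt{\frac{\Lambda\,(2K_\varepsilon+\log(1/\delta))}{2N}} .
$$

VSM take $G$ to be a disjoint union of cliques, one for each training graph. Then $\Lambda\le D_{\mathcal S}$, the largest number of examples from one graph, and we recover their bound with a smaller constant. If, in addition, functions of two examples from the same graph have correlation at most $\gamma\in[0,1]$, we may take $\tau=1+\gamma(D_{\mathcal S}-1)$.

**Learning from a single graph** For a single training graph, $D_{\mathcal S}=N$, so a useful bound has to exploit locality. Let $\Gamma$ be a fixed graph with random node features and labels. Suppose that the attributes of any two node sets at distance greater than $2k$ are independent. The example at a node is determined by the attributes within distance $L$. Hence the power $\Gamma^{2\rho}$, which joins nodes at distance at most $2\rho$, is a dependency graph for $\rho=L+k$. In this setting, $\ell_{\rm exp}$ is the expected loss at a random training node after all attributes are redrawn.

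**Proposition 10.** Let $q\ge3$, $\rho\ge1$, and $Q=(q-1)^\rho$. There is a number $g=g(q,\rho)$ with the following properties.

1. Every graph $\Gamma$ of maximum degree at most $q$ and girth at least $g$ satisfies $\bar\vartheta(\Gamma^{2\rho})\le(4\rho+2)Q$.
2. There are arbitrarily large such graphs with $\chi_f(\Gamma^{2\rho})\ge Q^2/(12\log Q)$.

**Corollary 11.** In the setting above, let $\Gamma$ have maximum degree at most $q$ and girth at least $g(q,\rho)$. For any fixed set of $N\ge tQ^3\log^2Q$ training nodes, Theorem 9 holds with $\Lambda=O(\rho Q)$, where the implied constant is absolute.

On the graphs of part 2, the dependence factor is thus of order at most $\rho(q-1)^\rho$. Any coloring bound has a factor of order at least $(q-1)^{2\rho}/(\rho\log q)$.

## 6 Limitations and looking ahead

If the dependency graph is a union of cliques and nothing else is known, then $\bar\vartheta=\chi$, and Theorem 7 shows that only constants can be gained. That theorem proves optimality over the blow-ups of each graph, not for each individual graph and sample size. The correction involves the maximum degree and large constants, so the minimum in (3) may be attained by $\chi_f$ for small samples or graphs with hubs. We also leave the covering number unchanged.

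*Looking ahead,* two questions remain open. We do not know whether the logarithm in Theorem 3 is needed, or whether the second-order term $Mb\sqrt{t(K+t)}/N$ can be lowered to $O(Mbt/N)$.

## 7 Conclusion

We showed that the cost of graph dependence in robustness bounds is the Lovász number, up to a correction that is itself unavoidable. The proof replaces coloring by a variance bound and a Bernstein inequality that preserves this variance. The inequality concerns arbitrary bounded graph-dependent sums, so it also applies outside graph learning.

## Appendix A: Related works

**Robustness and MPNNs** Xu and Mannor (2012) introduced robustness bounds. For independent samples, Kawaguchi et al. (2022) reduced their dependence on $K$, and Vasileiou et al. (2024) applied them to graph-level prediction. VSM is the closest work to ours. More recently, Chen et al. (2026) used dependency graphs built from receptive fields, and Keriven and Viegas (2026) studied single latent-position graphs through bounded differences. Park et al. (2026) and Yang (2026) treat the transductive setting.

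**Graph-dependent data** Janson's (2004) Hoeffding and Bernstein inequalities multiply the variance term by $\chi_f$. The Rademacher and PAC-Bayesian bounds of Usunier et al. (2005) and Ralaivola et al. (2010) carry the same factor; see the survey of Zhang and Amini (2022). Zhang et al. (2019) treat nonlinear statistics through forest approximations. Read-$k$ inequalities (Gavinsky et al., 2015) can beat $\chi_f$, but they assume that the examples are functions of independent variables. When all node attributes are independent, they already give a factor $O(Q)$ in Section 5. Our results need only a dependency graph.

**Origins of the techniques** Döring and Eichelsbacher (2013) and Féray et al. (2016) derive moderate deviations for dependency graphs from cumulants, and we use the estimate of the latter. Lemma 2 is a quantitative Marcinkiewicz-type statement. The idea that positivity lets the variance dominate higher cumulants, and the reflection argument behind it, come from Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021), who use them for normal approximation. The last step of its proof is the Dieudonné–Rogosinski coefficient bound for typically real functions. Theorem 8 builds on the low rank of symplectic graphs (see Peeters, 1996). Proposition 10 follows ideas of Banks and Trevisan (2019) on vector colorings and of Alon and Mohar (2002) on graph powers.

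## Appendix B: Missing proofs from Section 3

**Proof of Lemma 1.** We may assume that the variables are centered. Take optimal vectors in (2). Since $\sum_iX_i=\langle c,\sum_iX_iw_i\rangle$,

$$
\mathbb E\Bigl(\sum_iX_i\Bigr)^2\le\mathbb E\Bigl\|\sum_iX_iw_i\Bigr\|^2=\sum_{i,j}\mathbb E[X_iX_j]\,\langle w_i,w_j\rangle .
$$

For $i\ne j$, the second factor vanishes on edges and the first vanishes on non-edges. The diagonal terms sum to at most $\bar\vartheta(G)\sum_i\operatorname{Var}(X_i)$. ∎

**Proof of Lemma 2.** Put $r=2/b=3R/(4\log(24V/v))$. Since $\log24>3$, we have $r\le R/4$. Let $U(x,y)=\operatorname{Re}\psi(x+iy)$, so that $\partial_yU=-\operatorname{Im}\psi'$. As $\psi'$ is real on the real axis, $|\partial_yU(x,y)|\le V|y|$.

*Step 1: reflection.* Fix $|x_0|\le r$ and $0<a\le r$. On the rectangle $|x-x_0|\le R/2$, $0\le y\le a$, define

$$
F(x,y)=U(x,y)-U(x,2a-y)+2Va^2\cos\Bigl(\frac{\pi y}{2a}\Bigr)\frac{\cosh\bigl(\pi(x-x_0)/(2a)\bigr)}{\cosh\bigl(\pi R/(4a)\bigr)} .
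$$

All arguments of $U$ lie in the disc because $(3/4)^2+(1/2)^2<1$. Thus $F$ is harmonic on a neighborhood of the rectangle. We check that $F\ge0$ on its boundary.

- On the top side, $F=0$.
- On the bottom side, $U(x,0)\ge U(x,2a)$ by assumption, and the last term is positive.
- On the vertical sides, the ratio of hyperbolic cosines is $1$, and
$$
|U(x,y)-U(x,2a-y)|\le\int_y^{2a-y}Vs\,ds=2Va^2\Bigl(1-\frac ya\Bigr)\le2Va^2\cos\Bigl(\frac{\pi y}{2a}\Bigr).
$$

By the minimum principle, $F\ge0$ on the rectangle. Since $F(x_0,a)=0$,

$$
0\ge\partial_yF(x_0,a)=-2\operatorname{Im}\psi'(x_0+ia)-\frac{\pi Va}{\cosh(\pi R/(4a))}.
$$

Now $\pi R/(4a)\ge\pi R/(4r)\ge\log(24V/v)$. Therefore

$$
\operatorname{Im}\psi'(x_0+ia)\ge-\pi Va\,e^{-\pi R/(4a)}\ge-\frac{\pi va}{24}\ge-\frac{va}2 .
$$

*Step 2: coefficients.* Write $f(z)=\psi'(z)+vz/2=\sum_{n\ge1}c_nz^n$. The coefficients are real, and $c_1\le3v/2$. By Step 1, $\operatorname{Im}f(re^{i\phi})\ge0$ for $\phi\in[0,\pi]$. Using $|\sin n\phi|\le n\sin\phi$,

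$$
|c_n|r^n=\Bigl|\frac2\pi\int_0^\pi\operatorname{Im}f(re^{i\phi})\sin(n\phi)\,d\phi\Bigr|\le n\,c_1r .
$$

For $n\ge2$ we have $3n/(n+1)\le2^{n-1}$, and hence $|c_n|/(n+1)\le\frac v2(2/r)^{n-1}=\frac v2b^{n-1}$. For $0\le\lambda<1/b$, it follows that

$$
\psi(\lambda)=\frac{\psi''(0)\lambda^2}2+\sum_{n\ge2}\frac{c_n\lambda^{n+1}}{n+1}\le\frac{v\lambda^2}2\sum_{n\ge1}(b\lambda)^{n-1}=\frac{v\lambda^2}{2(1-b\lambda)}. \qquad∎
$$

**Proof of Theorem 3.** We use the following result (Féray et al., 2016, Theorem 9.1.7). If $N$ random variables are bounded by $1$ in absolute value and have a dependency graph of maximum degree at most $D-1$, then the cumulants of their sum satisfy

$$
|\kappa_j|\le2^{j-1}j^{j-2}ND^{j-1}.
$$

Centering does not change $\kappa_j$ for $j\ge2$. Let $\psi(z)=\sum_{j\ge2}\kappa_jz^j/j!$ and $R=1/(12D)$. Since $(n+2)^n/n!\le e^{n+2}$, the series converges for $|z|<R$, and there

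$$
|\psi''(z)|\le2ND\sum_{n\ge0}\frac{(n+2)^n}{n!}\,6^{-n}\le\frac{2e^2ND}{1-e/6}\le28ND .
$$

The identity $e^{\psi(z)}=\mathbb Ee^{zS}$ holds near $0$, and hence on the whole disc. Thus $|\mathbb Ee^{(x+iy)S}|\le\mathbb Ee^{xS}$ gives $\operatorname{Re}\psi(x+iy)\le\psi(x)$. Also, $\psi''(0)=\operatorname{Var}(S)\le v$.

Lemma 2 with $V=28ND$ gives the first claim, with scale $32D\log(672ND/v)\le b$. The second claim follows from Markov's inequality for $e^{\lambda S}$ with $1/\lambda=b+\sqrt{v/(2t)}$. ∎

## Appendix C: Missing proofs from Section 4

### C.1 Upper bounds

**Proof of Lemma 4.** Choose $1/\lambda=b+\sqrt{v/(2t)}$. Then

$$
\frac{v\lambda^2}{2(1-b\lambda)}=\frac v{2\lambda^{-1}(\lambda^{-1}-b)}\le t .
$$

Averaging $\mathbb Ee^{\lambda\langle\sigma,Y\rangle}\le e^t$ over all $\sigma$ gives $\mathbb E\prod_k\cosh(\lambda Y_k)\le e^t$. By Markov's inequality, $\sum_k\log\cosh(\lambda Y_k)\le2t$ with probability at least $1-e^{-t}$.

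For $x\ge0$ we have $\tanh x\ge x/\sqrt{1+x^2}$, and integrating gives $\log\cosh x\ge\sqrt{1+x^2}-1$. On the event above, the triangle inequality in the plane therefore yields

$$
\sqrt{K^2+\lambda^2\|Y\|_1^2}\le\sum_k\sqrt{1+\lambda^2Y_k^2}\le K+2t .
$$

Hence $\|Y\|_1\le2\sqrt{t(K+t)}/\lambda$, which is the claim. ∎

We next record the reduction of Xu and Mannor (2012) to cell counts. Let $f\colon\mathcal Z\to[0,M]$ vary by at most $\varepsilon$ on each cell, and let $f_0$ be its cellwise infimum. Then $0\le f-f_0\le\varepsilon$ and $|f_0-M/2|\le M/2$. For any probability measures $\nu$ and $\nu'$, this gives

$$
\Bigl|\int f\,d\nu-\int f\,d\nu'\Bigr|\le\varepsilon+\frac M2\sum_k|\nu(C_k)-\nu'(C_k)| . \tag{6}
$$

In particular, with the centered counts $Y_k=\sum_i\mathbf 1_{\{z_i\in C_k\}}-N\mu(C_k)$,

$$
|\ell_{\rm exp}-\ell_{\rm emp}|\le\varepsilon+\frac{M\|Y\|_1}{2N}. \tag{7}
$$

**Proof of Theorem 5.** Fix $\sigma\in\{-1,1\}^K$, and set $X_i=\sigma_k$ when $z_i\in C_k$. These variables are $G$-dependent, and $\langle\sigma,Y\rangle=\sum_i(X_i-\mathbb EX_i)$. This sum has variance at most $\tau N$, by Lemma 1 or by the assumption on $\tau$. Theorem 3 shows that Lemma 4 applies with $v=\tau N$ and the stated $b$. Inserting the result into (7) gives the bound with the second entry of (3).

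For the first entry we use Janson's argument. Let $I$ be the random independent set in the definition of $\chi_f$. The map $a\mapsto\log\mathbb E\exp\bigl(\sum_ia_i(X_i-\mathbb EX_i)\bigr)$ is convex, and $\lambda\mathbf 1=\mathbb E_I[\lambda\chi_f\mathbf 1_I]$. The variables indexed by an independent set are mutually independent. Jensen's inequality and Hoeffding's lemma therefore give

$$
\log\mathbb Ee^{\lambda\langle\sigma,Y\rangle}\le\frac{\lambda^2\chi_f^2\,\mathbb E|I|}2=\frac{\lambda^2\chi_fN}2 .
$$

Now apply Lemma 4 with $v=\chi_fN$ and $b=0$. Both entries of (3) are deterministic, so we may use the smaller one. ∎

**Proof of Proposition 6.** By the Cauchy–Schwarz inequality and Lemma 1,

$$
\mathbb E\|Y\|_1^2\le K\sum_k\operatorname{Var}(Y_k)\le K\bar\vartheta(G)\sum_{i,k}\mathbb P(z_i\in C_k)=K\bar\vartheta(G)N .
$$

The claim follows from Markov's inequality and (7). ∎

**Proof of (5).** Let $Y_k$ now be the training frequency of $C_k$ minus its test frequency. Then $\langle\sigma,Y\rangle$ is a difference of two centered means of signs sampled without replacement. By Hoeffding (1963, Theorem 4), their moment generating functions are at most those for sampling with replacement, and hence at most $e^{\lambda^2/(2m)}$ and $e^{\lambda^2/(2u)}$. By Hölder's inequality, Lemma 4 applies with $\sqrt v=m^{-1/2}+u^{-1/2}$ and $b=0$. Conclude with (6). ∎

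### C.2 Lower bounds

**Proof of Theorem 7.** Write $\theta=\bar\vartheta(H)$. Any disjoint union $G$ of blow-ups of $H$ has $\bar\vartheta(G)=\theta$, since vectors satisfying (2) can be copied from $H$ to $G$ or restricted from $G$ to $H$.

Let $\mathcal Z=[K]$ with singleton cells, let $k=\lfloor K/2\rfloor$, and let $\mu$ be uniform on $[2k]$. The algorithm outputs a hypothesis with loss $M$ on the cells whose centered count is negative and loss $0$ elsewhere. It is $(K,0)$-uniformly robust, and

$$
\ell_{\rm exp}-\ell_{\rm emp}=\frac{M\|Y\|_1}{2N}.
$$

*Step 1: the sample.* Let $P$ attain (L2) for $H$, and set $x_v=\sqrt{P_{vv}}$, so that $\sum_vx_v^2=1$. Write $P_{uv}=x_ux_vr_{uv}$, where $(r_{uv})$ is a correlation matrix that vanishes on distinct non-adjacent pairs. If $x_v=0$, we take $r_{uv}=0$ for all $u\ne v$. Let $\Sigma$ be the covariance matrix of the one-hot encoding of a draw from $\mu$. Take centered, jointly Gaussian vectors $\gamma_v\in\mathbb R^K$ with $\operatorname{Cov}(\gamma_u,\gamma_v)=r_{uv}\Sigma$. They are $H$-dependent.

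For a parameter $s$, let $H'$ replace each vertex $v$ by $n_v=\lceil sx_v^2+\sqrt s\rceil$ vertices. Consider the centered count vector of $n_v$ independent draws from $\mu$, divided by $\sqrt{n_v}$. It has covariance $\Sigma$ and converges in law to $\mathcal N(0,\Sigma)$ as $s\to\infty$. It therefore converges in the $2$-Wasserstein distance. So the draws can be coupled with $\gamma_v$ in such a way that this vector is within $o(1)$ of $\gamma_v$ in $L^2$.

Given all the Gaussian vectors, generate the blocks independently, using for block $v$ the conditional law given $\gamma_v$ in this coupling. Each block is then an i.i.d. sample from $\mu$, and the blocks are $H$-dependent.

*Step 2: the dependency graph.* Let $I,J$ be disjoint non-adjacent sets in $H'$, and let $V_I,V_J$ be the sets of blocks that they meet. No edge of $H$ joins $V_I$ to $V_J$. Hence $V_I\setminus V_J$, $V_J\setminus V_I$, and the singletons in $V_I\cap V_J$ are pairwise non-adjacent, and they index mutually independent families of blocks. Within a shared block, the examples are independent. Thus the examples in $I$ are independent of those in $J$, and the sample is $H'$-dependent. Independent copies of it form a $G$-dependent sample.

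*Step 3: the limit.* The centered count vector on $H'$, divided by $\sqrt{|V(H')|}$, is within $o(1)$ of $\sum_vx_v\gamma_v$ in $L^2$. Its covariance $\Sigma_s$ therefore tends to $\sum_{u,v}P_{uv}\Sigma=\theta\Sigma$. For fixed $s$, the vector $Y/\sqrt N$ converges in law to $\mathcal N(0,\Sigma_s)$ as the number of copies grows.

Let $\gamma\sim\mathcal N(0,\Sigma)$, and suppose that $\mathbb P(\|\gamma\|_1>a)>\delta$. By two applications of the portmanteau theorem, for large $s$ and then for all large $N$,

$$
\mathbb P\Bigl(\ell_{\rm exp}-\ell_{\rm emp}>\frac{Ma}2\sqrt{\theta/N}\Bigr)>\delta .
$$

*Step 4: the choice of $a$.* The variables $g_j=\sqrt k\,(\gamma^{(2j-1)}-\gamma^{(2j)})$, $j\in[k]$, formed from the coordinates of $\gamma$, are independent standard normals. Moreover,

$$
\|\gamma\|_1\ge k^{-1/2}\sum_j|g_j|\ge|g|,\qquad\text{where } g=k^{-1/2}\sum_jg_j\sim\mathcal N(0,1).
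$$

Each $|g_j|$ exceeds $2/3$ with probability more than $1/2$. So, with probability at least $1/2>\delta$, at least half of them do, and then $\|\gamma\|_1>\sqrt k/3\ge\sqrt{K/27}$.

Next, the Cauchy–Schwarz inequality applied to $\frac12=\mathbb E[\mathbf 1_{\{g>x\}}e^{xg-x^2/2}]$ gives $\mathbb P(|g|>x)\ge e^{-x^2}/2$ for $x\ge0$. As $t\ge\log3$, we obtain $\mathbb P(\|\gamma\|_1>\sqrt{t/3})\ge e^{-t/3}/2>\delta$.

Since $\max\{K/27,t/3\}\ge(K+t)/30$, we may take $a=\sqrt{(K+t)/30}$. The first claim follows from $2\sqrt{30}<11$.

Finally, fix $K$ and $0<c<1/\sqrt2$. As $t\to\infty$, we have $\mathbb P(|g|>2c\sqrt{K+t})=e^{-(2c^2+o(1))t}>e^{-t}$. So $a=2c\sqrt{K+t}$ is admissible for small $\delta$. ∎

**Proof of Theorem 8.** *Step 1: the graph.* Put $s=3k$ and $m=5k^2$. Let $\omega$ be a nondegenerate alternating bilinear form on $\mathbb F_2^{2m}$, and draw $x_1,\dots,x_D$ independently and uniformly from this space. Let $H$ join distinct $i,j$ when $\omega(x_i,x_j)=0$, and set $B_{ij}=(-1)^{\omega(x_i,x_j)}$. We claim that, with positive probability,

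- (a) $\operatorname{tr}B^4\le15D^3$;
- (b) any at most $s$ of the $x_i$ are linearly independent;
- (c) any two disjoint vertex sets of size $s$ are joined by an edge.

For (a), we have

$$
\operatorname{tr}B^4=\sum_{i,i',j,j'}(-1)^{\omega(x_i+x_{i'},\,x_j+x_{j'})}.
$$

At most $2D^3+2D^2$ terms have $i=i'$, $j=j'$, or $\{i,i'\}=\{j,j'\}$. In every other term, the two arguments of $\omega$ are independent and uniform, so the expectation is $4^{-m}\le D^{-4}$. Thus $\mathbb E\operatorname{tr}B^4\le5D^3$, and (a) fails with probability at most $1/3$.

A union bound over non-empty sets of size at most $s$ shows that (b) fails with probability at most $D^s4^{-m}=2^{-7k^2}$. Given $s$ linearly independent points, each further vertex is adjacent to none of them with probability $2^{-s}$, independently. So the probability that (b) holds and (c) fails is at most $D^{2s}2^{-s^2}=2^{-3k^2}$. The three bounds sum to less than $1$, which proves the claim.

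Fix points satisfying (a)–(c). By (a) and (L1), $\bar\vartheta(H)\le2D^{3/4}$.

*Step 2: the sample.* Let $p$ be a uniformly random polynomial function of degree at most $2$ on $\mathbb F_2^{2m}$, and set $z_i=p(x_i)$. Each $z_i$ is uniform on $\mathbb F_2$. The space of these polynomials has dimension $d=2m^2+m+1\le56k^4$.

Let $I,J$ be disjoint and non-adjacent in $H$. By (c), we may assume that $|I|<s$. For $i\in I$, property (b) gives a linear form $l_i$ that equals $1$ at $x_i$ and $0$ at the other points indexed by $I$. The polynomial

$$
p_i=\bigl(1+\omega(x_i,\cdot)\bigr)\,l_i
$$

has degree at most $2$, equals $1$ at $x_i$, and vanishes at all other points indexed by $I\cup J$. Since $p+p_i$ has the same law as $p$, flipping any single coordinate in $I$ preserves the joint law of $(z_j)_{j\in I\cup J}$. Hence $(z_i)_{i\in I}$ is uniform and independent of $(z_j)_{j\in J}$, and the sample is $H$-dependent.

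*Step 3: the deviation.* Let $G$ consist of $N/D$ copies of $H$ carrying independent copies of this sample. Let the algorithm always output a hypothesis with loss $M\mathbf 1_{\{z=0\}}$. Its generalization error is $M|S|/(2N)$, where $S=\sum_i(-1)^{z_i}$.

Put $j=\min\{N/D,\lfloor t/(40k^4)\rfloor\}\ge1$. With probability $2\cdot2^{-dj}$, the polynomials of the first $j$ copies all equal the same constant. The sum over the other copies is independent of these and symmetric, because $p+1$ has the same law as $p$. Therefore

$$
\mathbb P(|S|\ge jD)\ge2^{-dj}>e^{-40k^4j}\ge e^{-t}.
$$

The claim follows from $\lfloor t/(40k^4)\rfloor\ge t/(80k^4)$. ∎

## Appendix D: Missing proofs from Section 5

**Proof of Theorem 9.** Assign each input to a nearest point of a minimum $\varepsilon$-cover, and split each resulting cell by label. Inputs in the same cell are at distance at most $2\varepsilon$. Every algorithm is therefore $(2K_\varepsilon,2C\varepsilon)$-uniformly robust, and Theorem 5 applies. ∎

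**Proof of Proposition 10.** Put $s=q-1$. In a graph of maximum degree at most $q$, a ball of radius $2\rho$ has at most $1+q(s^{2\rho}-1)/(s-1)\le3Q^2$ vertices.

*Part 1.* Let $A$ be the adjacency operator of the infinite $q$-regular tree. Its spectrum is $[-2\sqrt s,2\sqrt s]$ (Kesten, 1959). Let $A_j$ be the $0$-$1$ matrix of pairs at distance $j$, and put $P_j=A_j+A_{j-2}+\cdots$. We have $AA_1=A_2+qA_0$ and $AA_j=A_{j+1}+sA_{j-1}$ for $j\ge2$. These relations give

$$
P_0=I,\qquad P_1=A,\qquad P_{j+1}=AP_j-sP_{j-1}.
$$

Hence $P_j=s^{j/2}U_j(A/(2\sqrt s))$, where the Chebyshev polynomial $U_j$ of the second kind satisfies $|U_j|\le j+1$ on $[-1,1]$. The matrix of pairs at distance at most $2\rho$ is $P_{2\rho}+P_{2\rho-1}$. It therefore equals $p(A)$ for a polynomial $p$ with $|p|\le\theta:=(4\rho+1)Q$ on the spectrum.

By the Weierstrass theorem applied to $\sqrt{\theta-p}$, there is a real polynomial $f$ with $|\theta-f^2-p|\le\eta:=1/(3Q^2)$ on the spectrum. So the entries of $\theta I-f(A)^2$ at distance at most $2\rho$ are within $\eta$ of $1$. Set $g=2\deg f+2\rho+2$.

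Let $\Gamma$ have maximum degree at most $q$ and girth at least $g$. Attach infinite trees to make it $q$-regular, which changes neither its girth nor its distances, and let $A'$ be the resulting adjacency operator. Let $F$ be the principal submatrix of $f(A')^2$ on $V(\Gamma)$. It is positive semidefinite.

In the universal cover, distinct lifts of a vertex are at distance at least $g$. So, for $u,v$ at distance at most $2\rho$, every walk of length at most $2\deg f$ from $u$ to $v$ lifts to a walk with the same endpoint as the lift of a shortest path. Thus $F_{uv}$ equals the corresponding entry of $f(A)^2$ on the tree.

Consequently, there is a symmetric matrix $E$, supported on pairs at distance at most $2\rho$ and with entries bounded by $\eta$, such that $B=\theta I-F+E$ equals $1$ on all these pairs. Each row of $E$ has at most $3Q^2$ nonzero entries, so $\|E\|\le1$. By (L1),

$$
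\bar\vartheta(\Gamma^{2\rho})\le\lambda_{\max}(B)\le\theta+1\le(4\rho+2)Q .
$$

*Part 2.* Put $x=12Q^{-2}\log Q$. We may assume that $x<1$, since otherwise the claim is trivial. For even $N$, generate a $q$-regular multigraph $\Gamma$ on $[N]$ by pairing $qN$ half-edges uniformly at random. The probability that its girth is at least $g$ tends to a positive limit as $N\to\infty$ (Bollobás, 1980).

Fix a set $I$ of $a=\lceil xN\rceil$ vertices. Reveal the pairing in breadth-first order from $I$, up to depth $\rho$. If the girth is at least $g$ and $I$ is independent in $\Gamma^{2\rho}$, then every revealed pair discovers a new vertex, and the number of revealed pairs is

$$
T=a(q+qs+\dots+qs^{\rho-1})\ge aQ+1 .
$$

After $j$ such steps, the discovered vertices carry $q(a+j)-2j-1\ge qj/3$ unpaired half-edges besides the one being paired. The next step therefore fails to discover a new vertex with probability at least $j/(3N)$. Hence all $T$ steps succeed with probability at most

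$$
\exp\Bigl(-\frac{T(T-1)}{6N}\Bigr)\le\exp\Bigl(-\frac{a^2Q^2}{6N}\Bigr)\le Q^{-2a}.
$$

There are at most $(e/x)^a$ choices of $I$, and $(e/x)^aQ^{-2a}=(e/(12\log Q))^a\to0$. So, for large even $N$, some $\Gamma$ of girth at least $g$ has the property that every independent set of $\Gamma^{2\rho}$ has fewer than $xN$ vertices. The random independent set in the definition of $\chi_f$ has expected size $N/\chi_f$, which gives $\chi_f(\Gamma^{2\rho})\ge1/x$. ∎

**Proof of Corollary 11.** By (2), passing to an induced subgraph does not increase $\bar\vartheta$. We may therefore apply Theorem 9 with $1\le\tau\le(4\rho+2)Q$ and $D=3Q^2$. Then $b=O(Q^2\log Q)$, so the assumption on $N$ gives $b^2t/N=O(Q)$. By (3), $\Lambda=O(\rho Q)$. ∎
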